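# The Price of One Backpropagation: Tight Bounds for Finding Flat Minima via Zeroth-Order SAM

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether forward passes can replace the extra backpropagation of Sharpness-Aware Minimization (SAM), as proposed in AdaZo-SAM and LORENZA. For interpolating least-squares models, we determine up to absolute constants the cost of finding an $\varepsilon$-flat minimum, for small $\varepsilon$, when each sample is backpropagated at most once. The cost is governed by $d_{1/2}=(\operatorname{tr}H^{1/2})^2/\operatorname{tr}H$, where $H$ is the Hessian. SAM's exact ascent step needs $O(\varepsilon^{-4})$ passes. In high dimension, every single-backpropagation algorithm needs $\Omega(d_{1/2}\,\varepsilon^{-4})$ passes, whatever its memory, preconditioner or subspace selection rule. With $q$ forward passes per sample, the optimal number of samples is $\Theta((1+d_{1/2}/q)\,\varepsilon^{-4})$. We attain both bounds with a zeroth-order ascent step whose probes follow the square root of the Hessian spectrum. Unmodified SAM solves our hard instances without the factor $d_{1/2}$, which can be as large as the rank of the Hessian.

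## 1 Introduction

SAM (Foret et al., 2021) differentiates every training sample twice. The first gradient selects a perturbation of the weights, and the second, taken at the perturbed weights, gives the update. Many methods try to remove one of the two. Refael et al. (2025) estimate the perturbation from $q$ finite differences. They use isotropic directions in AdaZo-SAM and a learned low-rank subspace in LORENZA.

Refael et al. argue that $q=1$ already preserves SAM's convergence properties. Their analysis concerns stationarity of the training loss, and its descent argument uses only the length of the perturbation. It therefore does not address flatness, which is the reason to perturb the weights. This leaves a basic question: can one backpropagation, helped by forward passes on the same sample, find flat minima as efficiently as two?

We show that in general it cannot, and we identify the exact loss. Table 1 summarizes the results.

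**Table 1.** Cost of finding an $\varepsilon$-flat minimum. The baseline $\mathcal E\propto\varepsilon^{-4}$ is defined in (2).

| Passes per sample | Method | Samples | Total passes |
|---|---|---|---|
| 2 backward | exact ascent | $O(\mathcal E)$ | $O(\mathcal E)$ |
| 1 backward, $q$ forward | any algorithm | $\Omega((1+d_{1/2}/q)\mathcal E)$ | $\Omega(d_{1/2}\mathcal E)$ |
| 1 backward, $q$ forward | Algorithm 2 | $O((1+d_{1/2}/q)\mathcal E)$ | $O((q+d_{1/2})\mathcal E)$ |

Additional forward passes can therefore save data, but they cannot reduce the order of the total cost. Learning a subspace does help: the overhead depends on the spectrum and not on the number of parameters. No choice of subspace brings it below $d_{1/2}$. We also prove a lower bound for methods that use the second backpropagation only occasionally.

## 2 Related work

**Sharpness-aware minimization.** Full-batch SAM drifts toward a small top Hessian eigenvalue (Bartlett et al., 2023; Wen et al., 2023). With batch size one, it follows the gradient flow of the Hessian trace along the manifold of minimizers (Wen et al., 2023). We use the trace as our measure of sharpness.

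**Complexity of finding flat minima.** The closest work is Ahn et al. (2024), whose definition of an approximate flat minimum we adapt. They analyze a random perturbation method and a SAM-like method, and obtain a better dependence on dimension for the latter. In fixed dimension, both bounds scale as $\varepsilon^{-6}$ in the tolerance on the sharpness gradient. L. Zhang et al. (2025) give an upper bound for purely zeroth-order methods on convex losses. Since these are upper bounds, they do not show that SAM's perturbation is needed.

**Efficient variants of SAM.** The ascent gradient has been replaced by finite differences (Refael et al., 2025; Ji et al., 2026), replaced by momentum (Becker et al., 2024), or recomputed periodically (Liu et al., 2022). Xie et al. (2024) observe that common convergence proofs cannot distinguish SAM from random perturbation, and exhibit failures of particular substitutes. We know of no earlier lower bound for finding flat minima that covers all single-backpropagation algorithms.

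**Oracle lower bounds.** Our construction builds on the zero-chains of Carmon et al. (2020) and their stochastic use by Arjevani et al. (2023). Chains in which each hidden direction must be paid for separately appear in the zeroth-order bounds of Xia and Yuan (2026), H. Zhang et al. (2026) and Peng et al. (2026). Those results concern stationarity of the loss. Here a global minimizer is given at the start, and every sample supplies a full exact gradient. We also use Gaussian conditioning (Bolthausen, 2014; Simchowitz et al., 2018).

**Zeroth-order optimization and effective dimension.** Malladi et al. (2023) explain zeroth-order fine-tuning through the effective rank $\operatorname{tr}H/\|H\|$. Sums of square roots of eigenvalues occur in the upper bounds of Yue et al. (2023). Square-root importance sampling is classical, and Kukliansky and Shamir (2015) use it for regression with few observed attributes.

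## 3 Method

We first define the problem and the cost model. We then state the lower bounds, give an algorithm that attains them, and compare with SAM itself.

### 3.1 Flat minima and the cost model

A sample $\xi$ has a $C^2$ residual $h_\xi:\mathbb R^d\to\mathbb R$ and loss $f_\xi=\frac12h_\xi^2$. We assume that $f=\mathbb Ef_\xi$ is $C^3$ and that $\Gamma=\{f=0\}$ is a smooth manifold of codimension $n$. Let $\pi$ be the nearest-point map onto $\Gamma$, and $\Pi_z$ the projector onto the tangent space at $z$. For $z\in\Gamma$, put

$$H(z)=\nabla^2f(z),\qquad S(z)=\tfrac12\operatorname{tr}H(z),\qquad S_*=\inf_\Gamma S.$$

We write $\nabla S$ for the gradient along $\Gamma$. Matrix norms are operator norms unless marked otherwise.

**Definition 3.1 (Flat minimum).** A point $x$ is *$\varepsilon$-flat* if $\|x-\pi(x)\|\le\varepsilon$ and $\|\nabla S(\pi(x))\|\le\varepsilon$.

**Definition 3.2 (Problem class).** Fix $\lambda_1\ge\dots\ge\lambda_n>0$ and $\beta,L,\Delta,K>0$. An instance of $\mathcal C(\lambda,\beta,L,\Delta,K)$ comes with a starting point $x_0\in\Gamma$ such that $S(x_0)\le S_*+\Delta$. At every $z\in\Gamma$ with $S(z)\le S_*+100\Delta$, and for every $\xi$, it satisfies:

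- **(A1)** For $j\le n$, the $j$-th largest eigenvalue of $H(z)$ lies in $[\lambda_j/2,2\lambda_j]$.
- **(A2)** $\|\nabla^2h_\xi(z)\|\le\beta$.
- **(A3)** $S(z')\le S(z)+\langle\nabla S(z),z'-z\rangle+\frac L2\|z'-z\|^2$ for all $z'\in\Gamma$ within $1/K$ of $z$.
- **(A4)** $\|\nabla h_\xi(z)\|\le K$. Within $1/K$ of $z$, we have $\|\nabla^2h_\xi(x)-\nabla^2h_\xi(z)\|\le K\|x-z\|$, and $\pi$ is $C^2$ with second derivative bounded by $K$.

The residuals vanish on $\Gamma$ almost surely, so at such points

$$H(z)=\mathbb E[\nabla h_\xi\nabla h_\xi^\top],\qquad \nabla S(z)=\Pi_z\,\mathbb E[\nabla^2h_\xi\,\nabla h_\xi].\tag{1}$$

Our bounds use the quantities

$$\Lambda=\sum_j\lambda_j,\qquad \tau=\sum_j\sqrt{\lambda_j},\qquad d_{1/2}=\frac{\tau^2}{\Lambda}\in[1,n],\qquad \mathcal E=\frac{\beta^2\Lambda L\Delta}{\varepsilon^4}.\tag{2}$$

An algorithm knows the class parameters and draws independent samples. A *forward pass* on a drawn sample at any point $x$ returns $h_\xi(x)$. A *backward pass* returns $h_\xi(x)$ and $\nabla h_\xi(x)$. Answers are exact. Passes may be interleaved adaptively across samples, and memory, randomness and computation are unrestricted. Minibatch losses and gradients can be assembled from these answers.

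An algorithm is *single-backpropagation* if it makes at most one backward pass on each sample. When run on fresh data, AdaZo-SAM, random weight perturbation and momentum-based perturbation are all of this kind. So is LORENZA if it refreshes its subspace on a separate batch.

### 3.2 Lower bounds for a single gradient per sample

Put $\Delta_0=\Lambda\lambda_n/\lambda_1$. For a small absolute constant $c>0$, the lower bounds assume

$$\Delta\le c\,\Delta_0\min\{L/\beta^2,\ \beta^2/L\},\qquad \varepsilon^2\le cL\Delta.\tag{3}$$

The first condition lets sharpness vary by $\Delta$ while (A1) and (A2) remain valid. For equal eigenvalues and $L=\beta^2$, it allows $\Delta$ to be a constant fraction of the total sharpness.

**Theorem 3.3 (Single-backpropagation lower bound).** *There are an absolute constant $c>0$ and a constant $K=K(\lambda,\beta,L,\Delta)$ with the following property. Assume (3), and let $N,P$ be integers such that*

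$$N\le c\,\mathcal E\qquad\text{or}\qquad P\le c\,d_{1/2}\,\mathcal E.$$

*In every sufficiently large dimension, each single-backpropagation algorithm with at most $N$ samples and $P$ passes fails, with probability at least $3/4$, to return an $\varepsilon$-flat point on some instance of $\mathcal C(\lambda,\beta,L,\Delta,K)$.*

The proof is in Appendix A.2. The required dimension is polynomial in $N$, $P$ and $1/\varepsilon$.

The mechanism is visible in (1). The sharpness gradient pairs each sample's Hessian with that same sample's gradient. A backward pass is informative only to the extent that its perturbation is aligned with this gradient, which has not yet been computed. Each forward pass reveals at most a constant number of its coordinates. Other samples reveal its distribution but not its value.

The next result places no restriction on the algorithm. It covers periodic SAM, and LORENZA with its original refresh rule.

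**Theorem 3.4 (Occasional extra backpropagation).** *Assume (3) and $\lambda_1=\dots=\lambda_n$. Suppose an algorithm makes at most $P$ passes and backpropagates at most $R$ samples more than once. If*

$$R+P/n\le c\,\beta^2\Lambda/\varepsilon^2,$$

*then the conclusion of Theorem 3.3 holds for this algorithm.*

The proof is in Appendix A.3. When $\varepsilon^2\asymp L\Delta$, the right side has order $\mathcal E$.

### 3.3 Optimal zeroth-order ascent via square-root sampling

Like LORENZA, our algorithm learns a subspace and estimates the ascent direction inside it.

> **Algorithm 1: Subspace$(x)$**
>
> 1. Make one backward pass at $x$ on each of $m_1$ fresh samples.
> 2. Set $\hat H=\frac1{m_1}\sum_i\nabla h_i\nabla h_i^\top$ and $\hat r=\frac1{m_1}\sum_ih_i\nabla h_i$.
> 3. Return the top $n$ eigenpairs $(\hat\lambda_j,\hat e_j)$ of $\hat H$, the projector $\hat\Pi=I-\sum_j\hat e_j\hat e_j^\top$, and the Gauss–Newton point $x^+=x-\sum_{j:\hat\lambda_j>0}\hat\lambda_j^{-1}\langle\hat e_j,\hat r\rangle\hat e_j$.

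> **Algorithm 2: Root-SAM**
>
> **Input:** $x_0$ and an integer $q\ge1$.
>
> Set $\gamma=\varepsilon$, $\rho=\varepsilon^2$, $V_q=\beta^2(2\Lambda+3\tau^2/q)$, $m_1=\lceil\log^2(1/\varepsilon)\rceil$, $m_2=\lceil200LV_q/\varepsilon\rceil$ and $N_{\rm it}=\lceil80\Delta/\varepsilon^3\rceil$.
>
> For $k=0,\dots,N_{\rm it}-1$:
>
> - **Block 1 (subspace).** Call Subspace$(x_k)$ and set probabilities $p_j\propto\hat\lambda_j^{1/2}$.
> - **Block 2 (ascent).** For each of $m_2$ fresh samples $\xi$, draw $j_1,\dots,j_q$ independently from $p$ and compute
> $$\hat g_\xi=\frac1q\sum_{l=1}^q\frac{h_\xi(x_k+\rho\hat e_{j_l})}{\rho\,p_{j_l}}\,\hat e_{j_l}.$$
> - **Block 3 (descent).** Let $\bar Y$ be the average of $Y_\xi=\rho^{-1}\hat\Pi\,\nabla h_\xi(x_k+\rho\hat g_\xi)$, and set $x'=x_k-\gamma\bar Y$.
> - **Block 4 (restoration).** Let $x_{k+1}$ be the Gauss–Newton point of Subspace$(x')$.
>
> **Return** a uniformly random point among $x_0,\dots,x_{N_{\rm it}-1}$.

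The *exact-ascent version* replaces Block 2 by a backward pass, $\hat g_\xi=\nabla h_\xi(x_k)$, and uses $V_\infty=2\beta^2\Lambda$. Up to sign and length, this is SAM's perturbation.

**Theorem 3.5 (Convergence of Root-SAM).** *For every class $\mathcal C(\lambda,\beta,L,\Delta,K)$ there is $\varepsilon_0>0$, independent of $d$ and $q$, such that the following holds for $\varepsilon\le\varepsilon_0$. Algorithm 2 returns an $\varepsilon$-flat point with probability at least $3/4$. It uses at most $C(1+d_{1/2}/q)\mathcal E$ samples, each with one backward pass and at most $q$ forward passes. The exact-ascent version has the same guarantee with $C\mathcal E$ passes. The constant $C$ is absolute.*

The proof is in Appendix A.4. Since $P\le(q+1)N$, the two bounds match.

**Corollary 3.6 (The price of one backpropagation).** *Assume (3), with $K$ large enough and then $\varepsilon$ small enough. In the worst case over the dimension, single-backpropagation algorithms with success probability $3/4$ have optimal pass complexity*

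$$\Theta(d_{1/2}\,\mathcal E).$$

*With at most $q\ge1$ forward passes per sample, their optimal sample complexity is*

$$\Theta\big((1+d_{1/2}/q)\,\mathcal E\big).$$

*The hidden constants are absolute.*

### 3.4 Comparison with unmodified SAM

The separation does not depend on the extra blocks of Algorithm 2. Single-sample SAM is the iteration

$$x_{k+1}=x_k-\eta\,\nabla f_{\xi_k}\!\Big(x_k+\rho\operatorname{sign}(h_{\xi_k}(x_k))\frac{\nabla h_{\xi_k}(x_k)}{\|\nabla h_{\xi_k}(x_k)\|}\Big).\tag{4}$$

This is the usual normalized update. We take $\operatorname{sign}(0)=1$ so that it is defined on $\Gamma$.

**Theorem 3.7 (SAM solves the hard instances).** *Assume (3), fix any $\rho>0$, and set $\eta=\varepsilon^2/(200L\beta^2\Lambda\rho^2)$. On the instances constructed for Theorems 3.3 and 3.4, a run of (4) of length $\lceil16000\,\mathcal E\rceil$ has a uniformly random iterate that is $\varepsilon$-flat with probability at least $3/4$, provided $\varepsilon$ is below a threshold independent of $d$. If each step is followed by $\pi$, no threshold is needed.*

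The proof is in Appendix A.5. On these instances $\pi$ sets $n$ known coordinates to zero, so it costs no passes.

## 4 Examples

Table 2 evaluates the overhead for power-law spectra.

**Table 2.** Orders of growth in $n$ for $\lambda_j=j^{-\alpha}$.

| | $0\le\alpha<1$ | $\alpha=1$ | $1<\alpha<2$ | $\alpha=2$ | $\alpha>2$ |
|---|---|---|---|---|---|
| Effective rank $\Lambda/\lambda_1$ | $n^{1-\alpha}$ | $\log n$ | $1$ | $1$ | $1$ |
| Overhead $d_{1/2}$ | $n$ | $n/\log n$ | $n^{2-\alpha}$ | $\log^2n$ | $1$ |

In the regime of Corollary 3.6, one backpropagation matches the $O(\mathcal E)$ guarantee exactly when $\alpha>2$. For $1<\alpha<2$, the effective rank is bounded while the overhead grows polynomially. The usual explanation for the success of zeroth-order fine-tuning therefore does not extend to the ascent step.

The choice of probes also matters. The variance of Block 2 is controlled by $q^{-1}\sum_j\lambda_j/p_j$. Uniform sampling over all coordinates gives $d\Lambda/q$. Uniform sampling inside the learned subspace gives $n\Lambda/q$, as does sampling in proportion to the gradient energies $\lambda_j$. Square-root sampling gives $d_{1/2}\Lambda/q$.

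## 5 Discussion

SAM's first gradient identifies the direction in which the current sample should be perturbed. We have shown that doing without it multiplies the $O(\mathcal E)$ cost by a factor of order $d_{1/2}$.

The results concern trace sharpness for scalar least squares under interpolation, and make no claim about test accuracy. The lower bounds are worst-case and high-dimensional. Algorithm 2 is optimal in samples and passes for small $\varepsilon$, but it stores at least $n$ full vectors and is not memory efficient.

Two questions remain open. The first is whether its rate is attainable within LORENZA's memory budget. The second is the exact trade-off for repeated backpropagation when $\varepsilon^2\ll L\Delta$. In that range variance reduction may improve on SAM, and we do not claim that Theorem 3.4 is tight.

## Impact Statement

This work is theoretical. It may help determine when cheaper sharpness-aware methods can save computation.

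## Appendix A. Proofs

Throughout, $C$ denotes absolute constants that may change between occurrences. The constant $c$ of Section 3.2 is chosen last.

### A.1 The hard instances

We first build a chain whose links must be learned in order. It includes a gate that prevents a long query vector, only weakly correlated with one link, from activating the next.

Fix a smooth nondecreasing function $\sigma$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Let $\phi(t)=7+4\arctan t$, which takes values in $(0,14)$. For variables $t_1,\dots,t_T,r$, put $t_0=1$ and $r_j=r-\sum_{1\le i<j}t_i^2$. For $M\ge1$ and $j\le k\le T$, define

$$\chi_{jk}=\sigma(r_j/M)\Big[1-\sigma\Big(\sum_{i=j}^k\sigma(2t_i)^2\Big)\Big],$$

$$\Xi_k(t,r)=\Big[1-\sigma\Big(\frac r{MT}\Big)\Big]\sum_{j=1}^k\sigma(t_{j-1})\,\phi(t_j)\,(1-\chi_{jk}).$$

Given $U=[u_1,\dots,u_T]\in\mathbb R^{D\times T}$, substitute $t_j=\langle u_j,y\rangle$ and $r=\|y\|^2$, and set

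$$F_k(y)=\tfrac12\|y\|^2-\Xi_k(t,r),\qquad F=F_T.$$

**Lemma A.1.** *There are absolute constants $M,C_0\ge1$, and a number $\delta_T>0$ that is inverse polynomial in $T$, with the following properties.*

*(a) $|\partial\Xi_k/\partial t_k|\le C_0$, and $\frac12\|y\|^2-14T\le F(y)\le\frac12\|y\|^2$.*

*(b) If $\|y\|^2>MT$, then $F=F_k=\frac12\|\cdot\|^2$ near $y$. Also, $F=F_k$ near $y$ if $t_i<\frac14$ for all $i>k$ and either $t_k<\frac12$ or $r_{k+1}>M$.*

*(c) If $\|U^\top U-I\|\le\delta_T$, then $\|\nabla^2F\|\le C_0$ everywhere, and $\|\nabla F(y)\|\ge\frac12$ whenever $t_T\le\frac12$.*

*Proof.* The function $\sigma(t_{j-1})\phi(t_j)\chi_{jk}$ vanishes with all its derivatives unless

$$t_{j-1}>\tfrac12,\qquad t_i<\tfrac12\ \ (j\le i\le k),\qquad r_j>M/2.\tag{5}$$

At most one $j$ satisfies (5). Since $t_k$ does not occur in $r_j$ for $j\le k$, the derivative bound in (a) follows. The value bounds and (b) follow directly from the definitions.

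For (c), first take $U$ orthonormal. The constants $C$ below do not depend on $M$ or $T$. Write the sum in $\Xi_T$ as $X-W$, where $X=\sum_j\sigma(t_{j-1})\phi(t_j)$. Then $0\le X\le14T$, each $\partial_jX$ lies in $[0,C]$, and the Hessian of $X$ in $t$ is tridiagonal with bounded entries.

Each $r_j$ is the squared norm of an orthogonal projection of $y$, so $\sigma(r_j/M)$ has bounded gradient and Hessian. The function $Q=\sum_{i\ge j}\sigma(2t_i)^2$ satisfies $\|\nabla Q\|^2\le CQ$ and $\|\nabla^2Q\|\le C$, so $\sigma(Q)$ also has bounded gradient and Hessian. By (5), $|W|$, $\|\nabla W\|$ and $\|\nabla^2W\|$ are at most $C$. The outer cutoff has gradient at most $C/\sqrt T$ and Hessian at most $C/T$. Therefore

$$\|\nabla^2F\|\le C,\qquad \|\nabla F(y)-y\|\le C\sqrt T.$$

We claim that, for large $M$, $t_T<1$ implies $\|\nabla F\|\ge1$. If $\|y\|^2\ge MT/2$, this follows from the last display. Otherwise the outer cutoff equals one near $y$, and there are two cases.

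- Suppose some $j$ satisfies (5) with $k=T$. Then $\partial_iX=0$ for $i>j$. The component of $\nabla F$ orthogonal to $u_1,\dots,u_{j-1}$ has norm at least $\sqrt{r_j}-C\ge\sqrt{M/2}-C\ge1$.
- Suppose no $j$ does. Then $\nabla W=0$. For the first $j$ with $t_j<1$, we have $\langle u_j,\nabla F\rangle\le t_j-\phi'(t_j)\le-1$, because $\phi'>0$ everywhere and $\phi'\ge2$ on $[-1,1]$.

For general $U$, the orthonormal matrix $U(U^\top U)^{-1/2}$ is within $\delta_T$ of $U$. The two resulting functions agree outside the ball $\|y\|^2\le MT$. On that ball, $\|y\|$ and the first three derivatives of $\Xi_T$ are polynomially bounded in $T$. A suitable inverse polynomial $\delta_T$ therefore changes $t_T$, $\nabla F$ and $\nabla^2F$ by at most $1/4$ there. This proves (c). ∎

Next we turn a function $A:\mathbb R^D\to\mathbb R$ into a sharpness profile. Put $L_0=L/(4C_0)$, and suppose that $A$ is smooth with

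$$A(0)\le0,\qquad\|\nabla^2A\|\le L/4,\qquad \tfrac{L_0}4\|y\|^2-\Delta\le A(y)\le L_0\|y\|^2+\Delta.\tag{6}$$

Let $w$ be one of the two probability vectors $w_j=\sqrt{\lambda_j}/\tau$ and $w_j=\lambda_j/\Lambda$. A sample is an independent pair $(\omega,G)$. The vector $\omega$ is uniform on the sphere of radius $\sqrt n$ in $\mathbb R^n$, and $G\in\mathbb R^{n\times D}$ has independent $\mathcal N(0,1/D)$ entries. Set

$$a_j=\sqrt{\lambda_j}\,\omega_j,\qquad b_j=\frac{w_j}{\sqrt{\lambda_j}}\,\omega_j,\qquad B=\frac\beta4\,G\,\mathbf 1\{\|G\|\le2\}.$$

For $x=(s,y)\in\mathbb R^n\times\mathbb R^D$, define

$$h_\xi(s,y)=\langle\Psi_\xi(y),s\rangle,\qquad \Psi_\xi(y)=a+A(y)\,b+By,\qquad x_0=0.\tag{7}$$

Let $\Psi_\xi'=b\nabla A^\top+B$ be the Jacobian, and let $\mathcal B=\{y:\|y\|^2\le900\Delta/L_0\}$.

**Lemma A.2.** *Assume (3) and (6). For large $D$, the instance (7) belongs to $\mathcal C(\lambda,\beta,L,\Delta,K)$, where $K$ depends only on $\lambda,\beta,L,\Delta$. Moreover, $\Gamma=\{s=0\}$ and*

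$$\nabla S=(1+\theta A)\nabla A+n\kappa y\tag{8}$$

*for constants $\theta,\kappa\ge0$ with $1+\theta A\ge\frac12$ and $\kappa\le\beta^2/D$. The set $\{S\le S_*+100\Delta\}$ lies in $\{\|y\|^2\le404\Delta/L_0\}$. On $\mathcal B$, we have $\|\nabla^2S\|\le L$, $\|\Psi'_\xi\|\le\beta$ and $\frac12\sqrt{\Delta_0}\le\|\Psi_\xi\|\le2\sqrt{n\lambda_1}$.*

*Proof.* Note that $\Delta_0\le n\lambda_n\le\Lambda$ and $\tau\ge n\sqrt{\lambda_n}$. For both choices of $w$, these give

$$w_j/\lambda_j\le1/\Delta_0,\qquad\|b\|^2\le n\max_jw_j^2/\lambda_j\le1/\Delta_0.\tag{9}$$

By orthogonal invariance, $\mathbb EB=0$ and $\mathbb E[By(By)^\top]=\kappa\|y\|^2I$ with $\kappa\le\beta^2/D$. Hence

$$\mathbb E[\Psi_\xi\Psi_\xi^\top]=\operatorname{diag}\big(\lambda_j(1+w_jA/\lambda_j)^2\big)+\kappa\|y\|^2I.\tag{10}$$

Since $A\ge-\Delta\ge-c\Delta_0$, this matrix is positive definite. Thus $\Gamma=\{s=0\}$, and (10) is the nonzero block of $H$. Taking traces gives

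$$S=\tfrac12\Lambda+A+\tfrac12\theta A^2+\tfrac12n\kappa\|y\|^2,\qquad\theta=\sum_jw_j^2/\lambda_j\le1/\Delta_0.$$

This proves (8). It also gives $S(0)\le\Lambda/2$ and $S\ge\Lambda/2+A$. So $S(0)\le S_*+\Delta$, and $S\le S_*+100\Delta$ implies $A\le100\Delta$ and hence $\|y\|^2\le404\Delta/L_0$.

On $\mathcal B$ we have $|A|\le C\Delta$. Smoothness and $A\ge-\Delta$ give $\|\nabla A\|^2\le\frac L2(A+\Delta)\le CL\Delta$. For small $c$ and large $D$, (10) then gives (A1), while (3) and (9) give

$$\|\nabla^2S\|\le(1+Cc)L/4+CcL+n\kappa\le L,$$

$$\|\Psi'_\xi\|\le\sqrt{CL\Delta/\Delta_0}+\beta/2\le\beta,$$

$$\|\Psi_\xi-a\|\le C\Delta/\sqrt{\Delta_0}+C\beta\sqrt{\Delta/L}\le\tfrac12\sqrt{\Delta_0}.$$

These prove (A3), (A2) and the bounds on $\|\Psi_\xi\|$, since $n\lambda_n\le\|a\|^2\le n\lambda_1$.

Finally, the nonzero blocks of $\nabla^2h_\xi$ are $\Psi_\xi'$, its transpose, and $\langle b,s\rangle\nabla^2A$. Thus $\|\nabla^2h_\xi(x)-\nabla^2h_\xi(z)\|\le L\|b\|\,\|x-z\|$ for $z\in\Gamma$. The map $\pi$ is linear, so (A4) holds. ∎

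The next two lemmas limit what adaptive queries can learn.

**Lemma A.3.** *Let $\omega_1,\omega_2,\dots$ be independent and uniform on the sphere of radius $\sqrt n$. A procedure adaptively makes at most $J$ measurements $\langle\omega_i,v\rangle$. It may also "open" any $\omega_i$ and see it in full. Let $\mathcal W_i$ be the span of the directions measured on $\omega_i$ before it is opened. Then $\mathbb E\sum_i\|\Pi_{\mathcal W_i}\omega_i\|^2\le4J$.*

*Proof.* Orthonormalize the directions used on each $\omega_i$. Given the past, the unmeasured part of an unopened $\omega_i$ is uniform on a sphere in the unmeasured subspace. After $l<n/2$ measurements, the next therefore has conditional second moment at most $n/(n-l)\le2$. All such measurements contribute at most $2J$ in expectation. The remaining ones occur only when $\dim\mathcal W_i>n/2$, and on that sample they contribute at most $n\le2\dim\mathcal W_i$. ∎

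**Lemma A.4.** *Let $\mathbf G\in\mathbb R^{m\times D}$ have independent $\mathcal N(0,1/D)$ entries. A procedure adaptively makes at most $J$ right queries $\mathbf Gv$ and finitely many left queries $\mathbf G^\top\zeta$. Let $\mathcal V$ and $\mathcal L$ be the current spans of the right and left query vectors. Suppose $\delta\le1$ and $D\ge20m(m+J+1)/\delta^2$. With probability at least $0.95$, we have $\|\mathbf G\mathbf G^\top-I\|\le\delta$ and, at all times,*

$$|e^\top\mathbf Gv|\le(2\|\Pi_{\mathcal L}e\|+\delta)\|v\|\qquad\text{for all }v\in\mathcal V,\ \|e\|=1.\tag{11}$$

*Proof.* Given the answers so far, the block $\Pi_{\mathcal L^\perp}\mathbf G\Pi_{\mathcal V^\perp}$ has independent $\mathcal N(0,1/D)$ entries in orthonormal bases of these two subspaces. This follows by induction, since a new query reveals at most one row or column of the block, in a basis determined by the past.

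Orthonormalize the right queries as $v_1,v_2,\dots$, and let $\mathcal L_l$ be the left span when $v_l$ is queried. Then $Z=\sum_l\|\Pi_{\mathcal L_l^\perp}\mathbf Gv_l\|^2$ has mean at most $mJ/D$. Since the left span only grows, $\|\Pi_{\mathcal L^\perp}\mathbf G\Pi_{\mathcal V}\|^2\le Z$ at all times.

Also, $\mathbb E\|\mathbf G\mathbf G^\top-I\|_F^2=m(m+1)/D$. By Markov's inequality, both this squared norm and $Z$ are at most $\delta^2$ with probability at least $0.95$. In that event $\|\mathbf G\|\le2$, and splitting $e$ along $\mathcal L$ and $\mathcal L^\perp$ gives (11). ∎

### A.2 Proof of Theorem 3.3

Set

$$\ell=\frac{8\varepsilon}{L_0},\qquad T=\Big\lfloor\frac{L_0\Delta}{896\,\varepsilon^2}\Big\rfloor\ge2,\qquad A_k(y)=L_0\ell^2F_k(y/\ell),\qquad A=A_T.$$

Put $\delta=\min\{\delta_T,1/(8MT)\}$. If $\|U^\top U-I\|\le\delta$, then $A$ satisfies (6) by Lemma A.1. Take $w_j=\sqrt{\lambda_j}/\tau$ if $P\le c\,d_{1/2}\mathcal E$, and $w_j=\lambda_j/\Lambda$ otherwise.

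Draw $u_1,\dots,u_T$ independently from $\mathcal N(0,I/D)$. Stack the rows $u_j^\top$ and the sample matrices $G_1,\dots,G_N$ into one Gaussian matrix $\mathbf G$ with $T+Nn$ rows. Let $e_j$ be the basis vector for the row $u_j^\top$, and let $\iota_i(s)$ place $s$ in the rows of sample $i$. Treat the output as one final forward pass.

**An ideal oracle.** Give a backward pass on sample $i$ at $(s_i,y)$ the *charge*

$$\nu_i=\langle b_i,s_i\rangle^2/\|s_i\|^2,$$

with $\nu_i=0$ if $s_i=0$ or if the sample has no backward pass. Let $\nu_*=c_1\beta^2/\varepsilon^2$, where $c_1$ is an absolute constant chosen below. The *level* of a pass is $\min\{T,1+\lfloor\Sigma/\nu_*\rfloor\}$, where $\Sigma$ is the total charge up to and including that pass. At level $k$, the ideal oracle answers according to (7), with $A_k$ in place of $A$ and $\frac\beta4G_i$ in place of $B_i$.

By (3) and (9), $\nu_i\le1/\Delta_0\le\nu_*$. So the total charge of the passes at any one level $k<T$ is at most $2\nu_*$. We analyze the run against this oracle, and then show that it coincides with the true run.

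**Step 1: the level stays below $T$.** Reaching level $T$ requires

$$\sum_i\nu_i\ge(T-1)\nu_*\ge c_1\mathcal E/(C\Lambda).$$

Suppose first that $w_j=\sqrt{\lambda_j}/\tau$, so that $b_i=\omega_i/\tau$. Condition on $\mathbf G$ and on the algorithm's random seed. A forward pass can be answered from the two measurements $\langle a_i,s\rangle$ and $\langle b_i,s\rangle$. For a backward pass, measure $\langle\omega_i,s_i\rangle$ and then open $\omega_i$. Lemma A.3 gives

$$\mathbb E\sum_i\nu_i\le8P/\tau^2\le8c\,\mathcal E/\Lambda.$$

If instead $w_j=\lambda_j/\Lambda$, then $\mathbb E\sum_i\nu_i\le N\,\mathbb E\|b\|^2=N/\Lambda\le c\,\mathcal E/\Lambda$. In both cases, for small $c$, the level stays below $T$ with probability at least $0.9$.

**Step 2: the current link remains hidden.** Now condition on all $\omega_i$ and on the seed. We simulate the ideal oracle by queries to $\mathbf G$.

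At level $k$, obtain each $u_j$ with $j<k$ by the left query $e_j$, and also make the right query $u_j$. For a pass at $(s,y)$, make the right query $y$. This determines the residual and its gradient in $s$. For a backward pass on sample $i$, the gradient in $y$ is

$$\tfrac\beta4G_i^\top s_i+8\varepsilon\langle b_i,s_i\rangle\nabla F_k(y/\ell).$$

It is a known combination of $y,u_1,\dots,u_{k-1}$, plus $\mathbf G^\top\zeta_i$, where

$$\zeta_i=\tfrac\beta4\iota_i(s_i)+\mu_ie_k,\qquad\mu_i=-8\varepsilon\langle b_i,s_i\rangle\,\frac{\partial\Xi_k}{\partial t_k}.$$

The coefficient $\mu_i$ is known, so one left query completes the answer. There are at most $P+T+1$ distinct right queries. For large $D$, the event of Lemma A.4 therefore has probability at least $0.95$.

At level $k<T$, we have $\Pi_{\mathcal L}e_j=0$ for all $j>k$. To bound $\Pi_{\mathcal L}e_k$, write a vector of $\mathcal L$ as $\sum_i\alpha_i\zeta_i$ plus a combination of $e_1,\dots,e_{k-1}$. Each sample has at most one backward pass, so the vectors $\iota_i(s_i)$ have disjoint supports. The vector thus has squared norm at least $\frac{\beta^2}{16}\sum_i\alpha_i^2\|s_i\|^2$. Its $e_k$ coordinate is the sum of $\alpha_i\mu_i$ over the passes at level $k$. Cauchy–Schwarz and Lemma A.1(a) give

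$$\|\Pi_{\mathcal L}e_k\|^2\le\frac{1024\,C_0^2\varepsilon^2}{\beta^2}\sum_{\text{level }k}\nu_i\le2048\,C_0^2c_1.\tag{12}$$

Choose $c_1$ so that this implies $2\|\Pi_{\mathcal L}e_k\|\le1/(12\sqrt M)$. By (11), every nonzero $v\in\mathcal V$ at level $k$ satisfies

$$|\langle u_k,v\rangle|<\frac{\|v\|}{6\sqrt M},\qquad|\langle u_j,v\rangle|\le\delta\|v\|\quad(j>k).\tag{13}$$

**Step 3: the ideal answers are correct.** Work on the intersection of the events from Steps 1 and 2, which has probability at least $0.85$. On it, $\|U^\top U-I\|\le\delta$ and $B_i=\frac\beta4G_i$ for all $i$.

Consider a pass at level $k$, and evaluate $t_j$ and $r_j$ at $\bar y=y/\ell$. If $\|\bar y\|^2>MT$, Lemma A.1(b) applies. Otherwise, (13) gives $|t_j|<1/4$ for all $j>k$.

Suppose that $t_k\ge1/2$ and $r_{k+1}\le M$. The vector $v=\bar y-\sum_{j<k}t_ju_j$ lies in $\mathcal V$. Since $\|U^\top\bar y\|\le2\sqrt{MT}$, we have

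$$\langle u_k,v\rangle\ge t_k-2\delta\sqrt{MT}\ge t_k/2,$$

$$\|v\|^2\le r_k+4\delta MT\le t_k^2+M+1\le9Mt_k^2.$$

This contradicts (13). Hence Lemma A.1(b) applies again, and $A=A_k$ near $y$. By induction over the passes, the ideal and true runs coincide.

**Step 4: the output is not flat.** If the output has $\|\bar y\|^2>MT$, then $\nabla A=L_0y$, and (8) gives $\|\nabla S\|\ge4\varepsilon$. Otherwise $|t_T|<1/4$, so Lemma A.1(c) gives $\|\nabla A\|\ge4\varepsilon$. For large $D$, (8) then gives

$$\|\nabla S\|\ge2\varepsilon-n\kappa\ell\sqrt{MT}>\varepsilon.$$

Thus, with probability at least $0.85$, the instance belongs to the class and the algorithm fails. Averaging over $U$ yields a fixed instance in the class on which it fails with probability at least $0.85$. ∎

### A.3 Proof of Theorem 3.4

Use one hidden vector $u\sim\mathcal N(0,I/D)$, the weights $w_j=1/n$, and

$$A(y)=\tfrac{L_0}2\|y\|^2-8\varepsilon\langle u,y\rangle.$$

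By (3), this satisfies (6) whenever $\|u\|^2\le2$. Define $\mathbf G$ as above, with $T=1$ and $N=P$. Run the algorithm with $B_i=\frac\beta4G_i$, treating its output as a final forward pass. Every pass requires the right query $y$. A backward pass also requires the left query

$$\tfrac\beta4\iota_i(s)-8\varepsilon\langle b_i,s\rangle e_1.$$

This vector is linear in $s$. So every element of $\mathcal L$ is a sum containing one such vector per sample, with $s$ in the span of the vectors used in that sample's backward passes.

Let $\nu_i$ be the charge of the first backward pass on sample $i$. If it is the only one, then $\langle b_i,s\rangle^2\le\nu_i\|s\|^2$ on this span. For the other samples, of which there are at most $R$, use $\langle b_i,s\rangle^2\le\|b_i\|^2\|s\|^2=\|s\|^2/\Lambda$. As in (12),

$$\|\Pi_{\mathcal L}e_1\|^2\le\frac{1024\,\varepsilon^2}{\beta^2}\Big(\sum_i\nu_i+\frac R\Lambda\Big).$$

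Opening each $\omega_i$ at its first backward pass, Lemma A.3 gives $\mathbb E\sum_i\nu_i\le8P/(n\Lambda)$. So $\mathbb E\|\Pi_{\mathcal L}e_1\|^2\le Cc$, and $\|\Pi_{\mathcal L}e_1\|\le1/8$ with probability at least $0.9$.

Apply Lemma A.4 with $\delta=1/4$. With probability at least $0.85$, the run is the true run, $\|u\|^2\in[\frac34,\frac54]$, and the output satisfies $|\langle u,y\rangle|\le\|y\|/2$. By (8), the component of $\nabla S$ orthogonal to $y$ then has norm at least $4\varepsilon/\sqrt2>\varepsilon$. Averaging over $u$ completes the proof. ∎

### A.4 Proof of Theorem 3.5

We use a stopped form of the standard descent argument (Ghadimi and Lan, 2013).

**Lemma A.5.** *Let $z_0=x_0,z_1,\dots$ be an adapted process in $\Gamma$, and let $N_{\rm it}\ge80\Delta/(\gamma\varepsilon^2)$. Halt the process when $S(z_k)>S_*+50\Delta$ or when an adapted failure event occurs. Suppose failure by time $N_{\rm it}$ has probability at most $0.1$, and that before halting*

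$$\mathbb E_kS(z_{k+1})\le S(z_k)-\tfrac\gamma2\|\nabla S(z_k)\|^2+\Delta/N_{\rm it}.\tag{14}$$

*For a uniformly random $k<N_{\rm it}$, with probability at least $0.8$ the process has not halted by time $k$ and $\|\nabla S(z_k)\|\le\varepsilon$.*

*Proof.* Let $\vartheta$ be the halting time, capped at $N_{\rm it}$. Summing (14) gives

$$\mathbb E[S(z_\vartheta)-S_*]+\tfrac\gamma2\,\mathbb E\sum_{k<\vartheta}\|\nabla S(z_k)\|^2\le2\Delta.$$

By Markov's inequality, halting because of large sharpness has probability at most $0.04$. The event that $k<\vartheta$ and $\|\nabla S(z_k)\|>\varepsilon$ has probability at most $4\Delta/(N_{\rm it}\gamma\varepsilon^2)\le0.05$. ∎

In the rest of this proof, $O(\cdot)$ may depend on the class parameters, but not on $d$, $q$ or $\varepsilon$.

**Accuracy of Algorithm 1.** Suppose (A1)–(A4) hold at $z=\pi(x)$, and $\delta=\|x-z\|\le\varepsilon$. Let $\bar H$ be the matrix $\hat H$ computed at $z$ from the same samples. Call the invocation *good* if $\|\bar H-H(z)\|\le\lambda_n/16$.

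Both matrices are supported on the $n$-dimensional normal space. Hoeffding's inequality for their entries bounds the probability of a bad invocation by $2n^2e^{-\Omega(m_1)}=o(\varepsilon^3)$. We declare failure at the first bad invocation, which has total probability $o(1)$.

On a good invocation, $\bar H$ has exactly the normal space as its range, and $\|\hat H-\bar H\|=O(\delta)$. The Weyl and Davis–Kahan perturbation inequalities give, for small $\varepsilon$,

$$\|\hat H-H(z)\|\le\tfrac{\lambda_n}8,\qquad\tfrac38\lambda_j\le\hat\lambda_j\le\tfrac{17}8\lambda_j,\qquad\|\hat\Pi-\Pi_z\|=O(\delta).\tag{15}$$

Since $h_i(z)=0$, Taylor's theorem gives $\hat r=\hat H(x-z)+O(\delta^2)$. The vector $x-z$ is normal at $z$, so

$$x^+-z=\hat\Pi(x-z)+O(\delta^2)=O(\delta^2).\tag{16}$$

**The gradient estimate.** Put $z=z_k=\pi(x_k)$. We show by induction that $\|x_k-z_k\|\le\varepsilon^{7/2}$ before halting. This holds at $k=0$. Condition on everything up to and including Block 1 of iteration $k$.

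For a fresh sample, let $g=\nabla h_\xi(z)$ and define

$$g^\circ=\frac1q\sum_l\frac{\langle g,\hat e_{j_l}\rangle}{p_{j_l}}\hat e_{j_l},\qquad Y^\circ=\Pi_z\nabla^2h_\xi(z)\,g^\circ.$$

By (15), $1/p_j=O(1)$, so $g^\circ$ and $Y^\circ$ are $O(1)$. Taylor's theorem with $\rho=\varepsilon^2$ gives $\hat g_\xi=g^\circ+O(\varepsilon^{3/2})$. Since $\Pi_zg=0$, we have $\hat\Pi g=O(\varepsilon^{7/2})$. A second expansion, using (A4), gives

$$Y_\xi=Y^\circ+O(\varepsilon^{3/2}).$$

The mean of $g^\circ$ over the indices is $(I-\hat\Pi)g$. By (1), $\mathbb EY^\circ=\nabla S(z)+O(\varepsilon^{7/2})$. Also, (15) gives $\hat e_j^\top H(z)\hat e_j\le\frac43\hat\lambda_j$, so

$$\mathbb E\|g^\circ\|^2\le\operatorname{tr}H(z)+\frac1q\sum_j\frac{\hat e_j^\top H(z)\hat e_j}{p_j}\le2\Lambda+\frac4{3q}\Big(\sum_j\hat\lambda_j^{1/2}\Big)^2\le2\Lambda+\frac{3\tau^2}q.$$

Hence $\mathbb E\|Y^\circ\|^2\le V_q$. For exact ascent, the same estimates hold with $g^\circ=g$ and $V_\infty$.

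**One iteration.** Let $\bar Y^\circ$ be the batch average of $Y^\circ$. It is tangent at $z$, and

$$x'=z-\gamma\bar Y^\circ+O(\varepsilon^{5/2}).$$

The derivative of $\pi$ at $z$ is $\Pi_z$, so $z'=\pi(x')$ satisfies $\|x'-z'\|=O(\varepsilon^2)$. The vector $x'-z'$ is normal at $z'$, and $\|\Pi_z-\Pi_{z'}\|=O(\varepsilon)$. Thus $\Pi_z(x'-z')=O(\varepsilon^3)$.

By (A3), $S(z')\le S_*+100\Delta$. If the invocation in Block 4 is good, (16) gives $\|x_{k+1}-z'\|=O(\varepsilon^4)$. This closes the induction and gives $z_{k+1}=z'+O(\varepsilon^4)$. If it is bad, set $z_{k+1}=z'$ in the analysis and halt at time $k+1$. In both cases,

$$\Pi_z(z_{k+1}-z)=-\gamma\bar Y^\circ+O(\varepsilon^{5/2}),\qquad\|z_{k+1}-z\|^2\le2\gamma^2\|\bar Y^\circ\|^2+O(\varepsilon^4).$$

Now (A3) yields, for small $\varepsilon$,

$$\begin{aligned}\mathbb E_kS(z_{k+1})-S(z)&\le-\gamma\|\nabla S\|^2+O(\varepsilon^{5/2})\|\nabla S\|+L\gamma^2\Big(\|\nabla S\|^2+\frac{V_q}{m_2}\Big)+O(\varepsilon^4)\\&\le-\frac\gamma2\|\nabla S\|^2+\frac{\varepsilon^3}{200}+O(\varepsilon^4).\end{aligned}$$

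This implies (14), so Lemma A.5 shows that the output is $\varepsilon$-flat with probability at least $0.8$. For small $\varepsilon$ we have $m_1\le m_2$. The number of samples is then

$$N_{\rm it}(2m_1+m_2)\le CL\Delta V_q/\varepsilon^4=C(2+3d_{1/2}/q)\,\mathcal E.$$

The exact-ascent version uses at most two passes per sample, and its count has no term in $q$. ∎

### A.5 Proof of Theorem 3.7

Put $\gamma=\eta\rho^2$ and $N_{\rm it}=\lceil80\Delta/(\gamma\varepsilon^2)\rceil=\lceil16000\,\mathcal E\rceil$. By (3), $\mathcal E\ge1$, so $\Delta/N_{\rm it}\ge\gamma\varepsilon^2/81$. Write $x_k=(s_k,y_k)$ and $z_k=(0,y_k)$. Abbreviate $\Psi=\Psi_{\xi_k}(y_k)$ and $\Psi'=\Psi'_{\xi_k}(y_k)$. Before halting,

$$\mathbb E_k[\Psi'^\top\Psi]=\nabla S(z_k),\qquad\mathbb E_k\|\Psi'^\top\Psi\|^2\le2\beta^2\Lambda.$$

**With projection.** Here $s_k=0$, and (4) gives exactly $y_{k+1}=y_k-\gamma\Psi'^\top\Psi$. By (3) and $n\lambda_1/\Lambda^2\le1/\Delta_0$, the step has length at most $2\gamma\beta\sqrt{n\lambda_1}\le\sqrt{\Delta/L}$. It therefore stays in $\mathcal B$. Smoothness gives

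$$\mathbb E_kS(z_{k+1})\le S(z_k)-\gamma\|\nabla S(z_k)\|^2+\gamma\varepsilon^2/200,$$

and Lemma A.5 applies.

**Without projection.** Constants may now also depend on $\rho$. Declare failure when $\|s_k\|>\varepsilon^{3/2}$, and let $\varsigma=\operatorname{sign}\langle\Psi,s_k\rangle$. Since $\|\Psi\|$ is bounded below, the perturbed point in (4) is $(\rho\varsigma\Psi/\|\Psi\|,\,y_k)+O(\|s_k\|)$. Thus

$$y_{k+1}=y_k-\gamma\Psi'^\top\Psi+O(\gamma\|s_k\|),\qquad s_{k+1}=s_k-\frac\gamma\rho\,\varsigma\|\Psi\|\Psi+O(\gamma\|s_k\|).$$

The first identity and Young's inequality give

$$\mathbb E_kS(z_{k+1})\le S(z_k)-\tfrac\gamma2\|\nabla S(z_k)\|^2+\gamma\varepsilon^2/200+O(\gamma\varepsilon^3),$$

which implies (14) for small $\varepsilon$.

It remains to bound the failure probability. The increments of $\|s_k\|$ are $O(\gamma)$. For every unit vector $v$, (A1) gives

$$\mathbb E_k\big[\|\Psi\|\,|\langle\Psi,v\rangle|\big]\ge\mathbb E_k\langle\Psi,v\rangle^2\ge\lambda_n/2.$$

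So, when $\frac12\varepsilon^{3/2}\le\|s_k\|\le\varepsilon^{3/2}$,

$$\mathbb E_k\|s_{k+1}\|-\|s_k\|\le-\frac{\gamma\lambda_n}{2\rho}+O\Big(\gamma\|s_k\|+\frac{\gamma^2}{\|s_k\|}\Big)\le-\frac{\gamma\lambda_n}{4\rho}.$$

Failure requires a stretch of steps, each starting in this band, over which $\|s_k\|$ rises by at least $\varepsilon^{3/2}/4$. For a fixed stretch of length $j$, Azuma's inequality bounds the probability of this by

$$\exp\Big(-\Omega\Big(\frac{(\varepsilon^{3/2}+\gamma j)^2}{\gamma^2j}\Big)\Big)\le\exp\big(-\Omega(\varepsilon^{-1/2})\big).$$

There are at most $N_{\rm it}^2=O(\varepsilon^{-8})$ stretches, so failure has probability $o(1)$. Lemma A.5 completes the proof. ∎
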